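\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear, round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\est}{\hat{f}^{\star}}

\title[Unbiased estimation with optimal variance to all orders]{Unbiased Monte
Carlo estimation of smooth functions of expectations with optimal variance to
all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

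\begin{abstract}
Let $f$ be analytic, and suppose that one can simulate random variables with
unknown mean $m$ and finite variance $\sigma^2$. Chopin, Crucinio and Singh
gave an unbiased estimator of $f(m)$ with variance $\OO(\log n/n)$ at expected
cost $n$, provided its tuning parameters suit the unknown distribution. We
construct an estimator that needs no such tuning and whose variance is optimal
to every order in $1/n$. It is unbiased and square integrable for every input
distribution, and it uses exactly $n$ samples outside an event of nearly
exponentially small probability. Up to an equally small remainder, its variance
is a partial sum of $\sum_{j\geq 1}\{f^{(j)}(m)\sigma^j/j!\}^2/\binom nj$. We
prove two matching lower bounds. One holds at every input distribution, for the
same law of the sample size. The other holds on average over two-point
distributions, for all stopping rules with the same budget. We also show that
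the logarithmic factor of the earlier estimators is really present. The results
cover $f(x)=\log x$, $f(x)=1/x$ and the associated gradients.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}

Let $X_1,X_2,\ldots$ be independent and identically distributed (IID) inputs
with mean $m$ and variance $\sigma^2<\infty$. We wish to estimate $f(m)$ without
bias, for an analytic function $f$. In general this requires a random number $R$
of inputs. \citet{ccs} expand $f$ around a point $x_0\neq0$ and study the sum
estimator
\begin{equation}\label{eq:ccs}
  \hat f=\sum_{j=0}^R\frac{\gamma_j U_{R,j}}{\pr(R\geq j)},\qquad
  \gamma_j=\frac{f^{(j)}(x_0)}{j!}x_0^j,\qquad \pr(R\geq j)=(1-p)^j .
\end{equation}
Here $U_{r,j}$ is an average of products of $j$ distinct factors $X_i/x_0-1$,
$i\leq r$. Their `simple' estimator takes one product, their `cycling' estimator
takes its $r$ circular shifts, and their `MVUE' estimator takes all $\binom rj$
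products. Their main result (Propositions 4 and 9 of that paper) requires bounded
$\gamma_j$'s and
\begin{equation}\label{eq:beta}
  \beta^2:=\sigma^2/x_0^2+(m/x_0-1)^2<1-p .
\end{equation}
It states that the variance of the cycling estimator is $\OO(p\log(1/p))$, that
is, $\OO(\log n/n)$ for an expected cost $\E[R]=n$.

To see what one might hope for, suppose that $f$ is a polynomial of degree
$k\leq n$. The best unbiased estimator based on exactly $n$ inputs is then a
U-statistic \citep{halmos,hoeffding}, with variance
\begin{equation}\label{eq:V}
  V_{n,k}:=\sum_{j=1}^k\frac{\zeta_j}{\binom nj},\qquad
  \zeta_j=\left(\frac{f^{(j)}(m)}{j!}\right)^2\sigma^{2j}.
\end{equation}
The first term is the delta-method variance $f'(m)^2\sigma^2/n$, and the $j$-th
term is of order $n^{-j}$. We show that this whole expansion can be attained,
without bias, for every analytic $f$.

\subsection{Motivation and contributions}

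The main applications are $f(x)=\log x$, for log-likelihoods of latent variable
models, and $f(x)=1/x$, for models with an intractable normalising constant. In
both, one input may be the output of a long simulation, so it matters how much
precision is given up in exchange for unbiasedness. \citet{ccs} point out three
further issues. A pilot run cannot guarantee \eqref{eq:beta}. The randomness of
the cost is inconvenient. Finally, the variance analysis of the MVUE estimator is
left open.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:general}. It gives
an estimator $\est$ that is unbiased with finite variance for every input
distribution and every value of its parameters. Once two of these parameters are
large enough,
\[
  \var[\est]=V_{n,k}+\OO(4^{-k}),\qquad \pr(R\neq n)=4^{-k},\qquad
  \E[R]\leq n(1+16\cdot4^{-k}).
\]
With no knowledge of the inputs, one can let $n/k$ diverge as slowly as desired.
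With rough bounds on $m$ and $\sigma$, one can take $k$ proportional to $n$.

In the same section we show that this variance cannot be reduced by more than
$\OO(4^{-k})$. Proposition~\ref{prop:lower} does so at each input distribution,
among regular estimators with the same $R$. Proposition~\ref{prop:sequential}
does so on average over two-point distributions, among all unbiased sequential
estimators with the same budget. We also find the exact asymptotic variance of
the MVUE estimator (Proposition~\ref{prop:mvue}). It shows that no sharper
analysis of \eqref{eq:ccs} could remove the logarithm.

Section~\ref{sec:tuning} gives a default choice of the parameters,
Section~\ref{sec:examples} treats the two functions above and their gradients,
and Section~\ref{sec:conclusion} discusses limitations. Proofs are collected in
the appendices.

\subsection{Related work}

Debiasing by random truncation is developed in \citet{mcleish} and
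\citet{rheeglynn}. It is applied to Taylor series by \citet{cesabianchi} and
\citet{blanchettaylor}. Adding a rarely computed bias correction to a good biased
estimator, as we do, is also a known device; see \citet{kahale} for Markov
chains.

The rate $1/n$ alone is not new, since one may average independent copies of any
unbiased estimator with finite variance and finite expected cost. The multilevel
estimator of \citet[Theorem 1]{bgp} is one of these. It needs less smoothness than
we do, but it assumes linear growth of $f$ and more than three moments.
\citet{vihola} shows how stratification improves the efficiency of such schemes.
For $f(x)=1/x$, \citet{moka} attain the leading constant $\zeta_1$ when the law
of $R$ is computed from the true $m$ and $\sigma^2$. Their implementable version
needs an upper bound on $m$ and loses a factor of four. All these results concern
the first order in $1/n$.

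Taylor polynomials with U-statistic coefficients are also used to reduce bias at
a fixed sample size; see \citet{zhou}, and \citet{koltchinskii} and
\citet{chang} for related methods. The closest to our work is \citet{zhou}. Their
estimator is the statistic \eqref{eq:T} below evaluated at the sample mean, and
the cancellation expressed by \eqref{eq:shift} is, in integrated form, their
Proposition 2.1. These estimators remain biased. What we add is an exponentially
small bound on the remainder, with two moments only and with $f$ allowed to be
singular. This is what makes the removal of the bias essentially free. Our
expansion point is the median-of-means rule of \citet{nemirovsky}; see also
\citet{hsu}.

Our lower bounds descend from \citet{bhattacharyya}. The first-order sequential
bound is due to \citet{wolfowitz}. Higher-order versions, which go back to
\citet{seth}, depend on the stopping rule, whereas
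Proposition~\ref{prop:sequential} depends on the budget only. Its proof uses an
auxiliary Bayes problem, in the manner of \citet{waldwolfowitz}.

\subsection{Notations and standing assumptions}

In order to cover gradients, we let the inputs take values in $\R^d$. We assume
throughout that $\sigma^2:=\E\|X_1-m\|^2<\infty$, and that $f$ is real-analytic on
a known open set $D$ containing $m$. The inputs need not lie in $D$.

Vectors and tensors carry the Euclidean inner product and norm, and
$\|Z\|_2:=(\E\|Z\|^2)^{1/2}$. We write $A_j(x):=f^{(j)}(x)/j!$, a symmetric
tensor of order $j$. For general $d$, $V_{n,k}$ is defined by \eqref{eq:V} with
\[
  \zeta_j:=\E\left[\langle A_j(m),(X_1-m)\otimes\cdots\otimes(X_j-m)\rangle^2\right].
\]
By Cauchy's estimates, there are $M\geq1$ and $\rho>0$ such that
\begin{equation}\label{eq:cauchy}
  \|x-m\|\leq\rho\quad\Longrightarrow\quad x\in D\ \text{ and }\
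  \|A_j(x)\|\leq M\rho^{-j}\ \text{ for all }j\geq0 .
\end{equation}
These two constants appear in the analysis only.

\section{General properties of Taylor-based estimators}\label{sec:general}

\subsection{Variance for a fixed expansion point}

We first determine the best that can be obtained from the three versions of
\eqref{eq:ccs}.

\begin{proposition}\label{prop:mvue}
Let $d=1$. Assume that the Taylor series at $x_0$ represents $f$ near $m$, that
the $\gamma_j$'s are bounded, and that $\beta<1$. Then, as $p\to0$,
\[
  \var[\hat f^{\mathrm{MVUE}}]=\left\{f'(m)^2\sigma^2+o(1)\right\}p\log(1/p).
\]
The variances of the simple and cycling estimators are at least as large.
\end{proposition}

The proof is in Appendix~\ref{app:mvue}. The logarithm comes from the small
values of $R$. This suggests making $R$ almost deterministic, which is possible
only if the Taylor remainder is tiny. We therefore move the expansion point close
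to $m$.

\subsection{A data-driven expansion point}

Spending even one input on a separate pilot run would alter the variance at order
$n^{-2}$. We must therefore choose the expansion point and estimate the
coefficients from the same inputs.

For $j\leq N$, let $H_{N,j}(x)$ be the average of
$(X_{i_1}-x)\otimes\cdots\otimes(X_{i_j}-x)$ over all ordered $j$-tuples of
distinct indices in $\{1,\ldots,N\}$, with $H_{N,0}=1$. Set
\begin{equation}\label{eq:T}
  T_{N,k}(x):=\sum_{j=0}^k\langle A_j(x),H_{N,j}(x)\rangle .
\end{equation}
For fixed $x$, the expectation of $T_{N,k}(x)$ is the Taylor polynomial
$\sum_{j\leq k}\langle A_j(x),(m-x)^{\otimes j}\rangle$. The derivative of
$T_{N,k}$ in a direction $v$ reduces to a single term (Appendix~\ref{app:shift}):
\begin{equation}\label{eq:shift}
  \partial_vT_{N,k}(x)=(k+1)\langle A_{k+1}(x),v\otimes H_{N,k}(x)\rangle .
\end{equation}
Thus $T_{N,k}$ is almost constant near $m$. It remains to find a point that is
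near $m$ with overwhelming probability, and harmless otherwise.

Given positive integers $k,s,b$, we define the \emph{$(k,s,b)$-centre} $\hat x$
of a sample of size at least $20ksb$ as follows. Split the first $20ksb$ inputs
into $B=20ks$ blocks of size $b$, and compute the block means. Around each block
mean, take the smallest closed ball that contains more than $B/2$ block means.
Let $\hat x$ be the block mean with the smallest ball, ties being broken by
index. Call a point $x$ \emph{acceptable} if
\begin{equation}\label{eq:accept}
  x\in D,\qquad\|x\|\leq2^s,\qquad \|A_j(x)\|\leq2^{s(j+1)}\quad(0\leq j\leq k).
\end{equation}
If $\hat x$ is not acceptable, we set $T_{N,k}(\hat x):=0$.

Our quantitative bounds hold when $s$ and $b$ are large enough, namely when
\begin{equation}\label{eq:large}
  2^s\geq\max\{M,\ 1/\rho,\ \|m\|+\rho\},\qquad b\geq2^{14}\sigma^2/\rho^2 .
\end{equation}

\begin{lemma}\label{lem:centre}
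Let $N\geq kb$, and let $\hat x$ be the $(k,s,b)$-centre of a sample of inputs,
which may overlap $X_1,\ldots,X_N$. Then
\begin{equation}\label{eq:crude}
  \|T_{N,k}(\hat x)\|_2\leq\sum_{j=0}^k2^{s(j+1)}(2^s+\|m\|+\sigma)^j .
\end{equation}
If \eqref{eq:large} holds, then
$\|T_{N,k}(\hat x)-T_{N,k}(m)\|_2\leq3M4^{-k}$.
\end{lemma}

The proof is in Appendix~\ref{app:centre}. The statistic $T_{N,k}(m)$ cannot be
computed, but it has mean $f(m)$ and variance $V_{N,k}$. The lemma says that we
can reproduce it up to an exponentially small error.

\subsection{Recentred estimator}

We now remove the remaining bias. Fix positive integers $k,s,b$ and
$n\geq20ksb$. Fix also a sequence $(g_l)_{l\geq0}$ with $g_0=1$, increments in
$\{0,1\}$, and $g_l^2\leq l+1$. Set
\[
  q:=4^{-k},\qquad k_l:=(l+1)k,\qquad n_l:=(l+1)g_l^2n .
\]
Let $X_1',X_2',\ldots$ be a second, independent sequence of inputs. Let $\hat x_0$
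be the $(k,s,b)$-centre of $X_1,\ldots,X_n$. For $l\geq1$, let $\hat x_l$ be the
$(k_l,g_ls,g_lb)$-centre of $X'_1,\ldots,X'_{n_l}$. The statistics $T_{N,k}$ are
always computed from the first sequence. Finally, let $L\geq0$ be an integer
independent of the inputs, with $\pr(L\geq l)=q^l$. The \emph{recentred
estimator} is
\begin{equation}\label{eq:est}
  \est:=T_{n,k}(\hat x_0)+\sum_{l=1}^L\frac{\Delta_l}{q^l},\qquad
  \Delta_l:=T_{n_{l-1},k_l}(\hat x_l)-T_{n_{l-1},k_{l-1}}(\hat x_{l-1}).
\end{equation}
It uses $R=n$ inputs if $L=0$, and $R=n_{L-1}+n_L$ inputs otherwise. As in
\eqref{eq:ccs}, $R$ can be drawn before any input is generated.

\begin{thm}\label{thm:main}
The recentred estimator has the following properties.
\begin{enumerate}
\item $\pr(R\neq n)=4^{-k}$, $n\leq\E[R]\leq n(1+16\cdot4^{-k})$, and all moments
  of $R$ are finite.
\item If $g_l\to\infty$, then $\est\in\Ltwo$ and $\E[\est]=f(m)$. This holds for
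  all $k,s,b$, and for every input distribution with finite variance and mean in
  $D$.
\item If \eqref{eq:large} holds, then $\est\in\Ltwo$ and $\E[\est]=f(m)$ whether
  or not $g_l\to\infty$, and
  \[
    \left|\var[\est]-V_{n,k}\right|\leq100M^24^{-k}.
  \]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. Condition \eqref{eq:large} plays a
milder role than \eqref{eq:beta}. It only asks $s$ and $b$ to be large, and if it
fails, part (2) still guarantees a valid estimator.

\subsection{Lower bound for a given truncation variable}

Consider an estimator $T$ that is a function of $(R,\xi,X_1,\ldots,X_R)$. Here
$\xi$ is auxiliary randomness, and $(R,\xi)$ has a fixed law and is independent of
the inputs. Let $P$ be the input distribution. We call $T$ \emph{regular at $P$}
if the following holds for every bounded $\psi$ with $\int\psi\rmd P=0$. For all
$\varepsilon$ in some neighbourhood of zero, $T$ is unbiased for $f$ of the mean
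under the input distribution $(1+\varepsilon\psi)P$, and its second moment is
bounded on this neighbourhood.

\begin{proposition}\label{prop:lower}
If all moments of $R$ are finite and $T$ is regular at $P$, then, with $0/0=0$,
\begin{equation}\label{eq:lower}
  \var[T]\geq\sum_{j=1}^\infty\frac{\zeta_j}{\E\binom Rj}.
\end{equation}
For the $R$ of Theorem~\ref{thm:main}, and under \eqref{eq:large}, the right-hand
side is at least $V_{n,k}-M^24^{-k}$. If $g_l\to\infty$, then $\est$ is regular at
every $P$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Hence no regular estimator with the same
$R$, even one designed with knowledge of $P$, improves on $\var[\est]$ by more
than $101M^24^{-k}$.

\begin{remark}
For a geometric $R$, $\E\binom Rj=(\E[R])^j$. For $f(x)=\log x$ or $f(x)=1/x$, the
series \eqref{eq:lower} then diverges when $p>m^2/(m^2+\sigma^2)$. This is the
threshold that \eqref{eq:beta} gives at the best $x_0$, so that restriction on $p$
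is intrinsic. More generally, if $\E[(1+z)^R]<\infty$ for some $z>0$, then
$\E\binom Rj=\OO(z^{-j})$, and the series diverges when $\sigma^2/m^2>1/z$. This
is why we let $g_l\to\infty$ in part (2) of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Lower bound for arbitrary stopping rules}

Proposition~\ref{prop:lower} leaves open whether another law for $R$, or a
data-dependent $R$, could improve the higher-order terms. Indeed, the terms
$j\geq2$ of \eqref{eq:lower} decrease when $R$ is spread out. We now rule this
out, even for estimators designed for a single two-point family.

Let $u_0,u_1$ be the endpoints of a segment contained in $D$. Under $\pr_\theta$,
let $X_i$ equal $u_1$ with probability $\theta$, and $u_0$ otherwise. Write
$F(\theta)=f(u_0+\theta(u_1-u_0))$, and $V_{n,k}(\theta)$ for \eqref{eq:V} under
$\pr_\theta$. A \emph{sequential estimator} consists of a stopping time $R$ of
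$\F_r=\sigma(\xi,X_1,\ldots,X_r)$ and an $\F_R$-measurable variable $T$.

\begin{proposition}\label{prop:sequential}
Assume that $F'$ has no zero in $[0,1]$. Let $\varphi$ be a Beta density with
integer parameters. There are $c,C>0$, depending only on $F$ and $\varphi$, such
that the following holds for all $n\geq C$, $1\leq k\leq cn$ and
$\varepsilon\geq0$. If a sequential estimator has $\E_\theta[T]=F(\theta)$ and
$\E_\theta[R]\leq n+\varepsilon$ for all $\theta\in(0,1)$, then
\[
  \int_0^1\var_\theta[T]\,\varphi(\theta)\rmd\theta\geq
  \int_0^1V_{n,k}(\theta)\varphi(\theta)\rmd\theta-\frac{C\varepsilon}{n^2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:sequential}. By compactness, $M$ and $\rho$ can
be chosen independently of $\theta$. For large $s$ and $b$, \eqref{eq:large} then
holds for all $\theta$, and $k\leq cn$. With $\varepsilon=16n4^{-k}$, the
recentred estimator is one of the competitors, and its average variance is within
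$\OO(4^{-k})$ of the smallest possible.

Since $\varphi$ may concentrate near any point, the conclusion is also local.
Suppose that, for a fixed $J$, competitors with $\varepsilon=\OO(n^{-J})$ have
variance $V_{n,J}(\theta)+\delta(\theta)n^{-J}+o(n^{-J})$, uniformly in $\theta$,
with $\delta$ continuous. Then $\delta\geq0$ everywhere. The common budget $n$ is
essential here. Inverse binomial sampling, whose expected cost varies with
$\theta$, attains the first-order bound for $1/\theta$ exactly \citep{degroot}.

\section{Tuning parameters}\label{sec:tuning}

\subsection{A default choice}

Since \eqref{eq:large} holds for all large $s$ and $b$, it suffices to let both
grow slowly with the budget. Take integers $h_n\to\infty$ with
$h_n^2=o(n/\log n)$. For $n\geq20h_n^2$, set
\begin{equation}\label{eq:default}
  s=b=h_n,\qquad k=\lfloor n/(20h_n^2)\rfloor,\qquad g_l=\lfloor\sqrt{l+1}\rfloor .
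\end{equation}

\begin{corollary}\label{cor:default}
With the choice \eqref{eq:default}, $\est$ is unbiased and has finite variance for
every input distribution with finite variance and mean in $D$. For each such
distribution, as $n\to\infty$,
\[
  \var[\est]=V_{n,k}+\OO\big(e^{-n/(15h_n^2)}\big),\qquad
  \E[R]/n=1+\OO\big(e^{-n/(15h_n^2)}\big).
\]
In particular, for every fixed $J\geq1$,
\begin{equation}\label{eq:orders}
  \var[\est]=\sum_{j=1}^J\frac{\zeta_j}{\binom nj}+\OO(n^{-J-1}).
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:default}.

\subsection{Prior bounds and the CPU budget}

To verify \eqref{eq:beta}, one needs some knowledge of $m$ and $\sigma$. If one
knows a compact subset of $D$ that contains $m$, and an upper bound on $\sigma$,
then one may fix $s$ and $b$ satisfying \eqref{eq:large}, and take $g_l\equiv1$ and
$k=\lfloor n/(20sb)\rfloor$. In that case $R=(2L+1)n$ has geometric tails, and the
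remainders in Theorem~\ref{thm:main} are $\OO(e^{-cn})$ for some $c>0$.

For $d=1$, the $H_{n,j}(x)$ are normalised elementary symmetric polynomials. They
can be computed for all $j\leq k$ in $\OO(nk)$ operations, by the recursion that
\citet{ccs} attribute to S.~Power. The centre is found by sorting. The proof of
\eqref{eq:orders} only needs $s,b\to\infty$ and $k/\log n\to\infty$, so one may
take $k=\lceil\log^2n\rceil$. Given the Taylor coefficients, the expected number
of operations is then $\OO(n\log^2n)$, against $\OO(n^2)$ for the cycling
estimator.

\section{Examples}\label{sec:examples}

\subsection{Log-likelihoods and normalising constants}

Let $D=(0,\infty)$ and $\kappa=\sigma^2/m^2$. In \eqref{eq:cauchy} we may take
$\rho=m/2$, with $M=1+|\log m|$ for the logarithm and $M=\max(1,2/m)$ for the
reciprocal. In both cases \eqref{eq:large} holds when $s\geq1+|\log_2m|$ and
$b\geq2^{16}\kappa$. For $f(x)=\log x$, Corollary~\ref{cor:default} gives
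\[
  \var[\est]=\frac\kappa n+\frac{\kappa^2}{2n(n-1)}
  +\frac{2\kappa^3}{3n(n-1)(n-2)}+\OO(n^{-4}).
\]
For $f(x)=1/x$, it gives
$m^2\var[\est]=\sum_{j=1}^J\kappa^j/\binom nj+\OO(n^{-J-1})$. No third or higher
moment of the inputs appears, and none needs to exist. Every pair $(m,\sigma^2)$ of
positive numbers arises from a two-point distribution on $(0,\infty)$, and
Proposition~\ref{prop:sequential} applies to the family with that support.

\subsection{Gradients}

Suppose that $m$ depends on a scalar parameter, with derivative $\dot m$, and that
one can simulate square integrable IID pairs $(X_i,G_i)$ with mean $(m,\dot m)$.
The derivative of $f(m)$ is the value at $(m,\dot m)$ of the analytic function
$(x,y)\mapsto f'(x)y$. Theorem~\ref{thm:main} applies with $d=2$. It replaces the
rate $\log n/n$ of \citet[Proposition 11]{ccs} by the expansion \eqref{eq:orders},
in which $\zeta_1=\var[f''(m)\dot mX_1+f'(m)G_1]$.

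\section{Conclusion}\label{sec:conclusion}

Up to a nearly exponentially small remainder, an analytic function of a mean can be
estimated without bias as precisely as if it were a polynomial, from an almost
deterministic number of inputs, and with no knowledge of their distribution.

Some limitations remain. The constants in \eqref{eq:large} were chosen to keep the
proofs short, and they certify the variance formula only for large $n$. We report
no numerical experiments, and we do not claim that $\est$ beats a well-tuned
cycling estimator at small budgets. The test \eqref{eq:accept} is not scale
invariant, so very small or very large inputs should be rescaled. Like
\eqref{eq:ccs}, the estimator may be negative when $f$ is positive. Finally, we have
proved the lower bound for arbitrary stopping rules for two-point families only.

\appendix

\section{Integrability and moment bounds}

\subsection{Verification of \eqref{eq:shift}}\label{app:shift}

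By the product rule and the symmetry of $A_j$,
\[
  \partial_v\langle A_j(x),H_{N,j}(x)\rangle
  =(j+1)\langle A_{j+1}(x),v\otimes H_{N,j}(x)\rangle
  -j\langle A_j(x),v\otimes H_{N,j-1}(x)\rangle,
\]
where the last term is absent for $j=0$. The sum over $0\leq j\leq k$ telescopes.

\subsection{Proof of Lemma~\ref{lem:centre}}\label{app:centre}

\subsubsection{Second moments}
Write $H_j=H_{N,j}(m)$, $T=T_{N,k}$ and $\tau=\sigma/\sqrt b$. The tensor $H_j$ is
the average, over the subsets $I\subset\{1,\ldots,N\}$ of size $j$, of the
symmetrised product of the $X_i-m$, $i\in I$. Each such product has second moment
at most $\sigma^{2j}$. Products with different $I$ are orthogonal in $\Ltwo$, as
one sees by integrating out an index that belongs to only one of the two sets.
Since $\binom Nj\geq(N/j)^j\geq b^j$ for $1\leq j\leq k$,
\begin{equation}\label{eq:H}
  \|H_j\|_2\leq\sigma^j\binom Nj^{-1/2}\leq\tau^j,\qquad0\leq j\leq k .
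\end{equation}
Writing $X_i-x=(X_i-m)+(m-x)$ and expanding, we get for all $x$
\begin{equation}\label{eq:binomial}
  \|H_{N,j}(x)\|\leq\sum_{i=0}^j\binom ji\|x-m\|^{j-i}\|H_i\| .
\end{equation}
Hence, simultaneously for all acceptable $x$,
\[
  |T(x)|\leq\Gamma:=\sum_{j=0}^k2^{s(j+1)}\sum_{i=0}^j\binom ji
  (2^s+\|m\|)^{j-i}\|H_i\| .
\]
In particular $|T(\hat x)|\leq\Gamma$, and \eqref{eq:crude} follows from
\eqref{eq:H} and Minkowski's inequality.

Assume \eqref{eq:large} from now on. Then $\tau\leq\rho/128$, and every point within
$\rho$ of $m$ is acceptable. Call a block \emph{bad} if its mean is at distance more
than $\rho/16$ from $m$, and \emph{good} otherwise. By Chebyshev's inequality, each
block is bad with probability at most $2^{-6}$. Let $E$ be the event that at least
$B/2$ blocks are bad.

\subsubsection{Contribution of $E^c$}
On $E^c$, the ball of radius $\rho/8$ around a good block mean contains more than
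$B/2$ block means. The ball around $\hat x$ therefore has radius at most $\rho/8$.
It contains a good block mean, because two majorities intersect. Thus
$\|\hat x-m\|\leq3\rho/16$. Integrate \eqref{eq:shift} along the segment from $m$ to
$\hat x$, and use \eqref{eq:cauchy} and \eqref{eq:binomial}:
\[
  |T(\hat x)-T(m)|\mathbf 1_{E^c}\leq\frac{(k+1)M}{\rho^{k+1}}
  \int_0^{3\rho/16}\sum_{i=0}^k\binom ki u^{k-i}\|H_i\|\rmd u .
\]
By \eqref{eq:H}, the $\Ltwo$ norm of the right-hand side is at most
\[
  \frac{(k+1)M}{\rho^{k+1}}\int_0^{3\rho/16}(u+\tau)^k\rmd u
  \leq M\left(\frac3{16}+\frac\tau\rho\right)^{k+1}\leq M4^{-k-1}.
\]

\subsubsection{Contribution of $E$}
With two moments only, H\"older's inequality cannot separate $E$ from $H_i$. We use
instead the fact that each summand of $H_i$ involves few blocks. Fix
$0\leq i\leq k$. Group the summands according to the set $S$ of blocks that $I$
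meets, and write $H_i=\sum_SZ_S$, where $|S|\leq k$. The $Z_S$ are orthogonal, and
there are at most $2^B$ of them. Hence $\sum_S\|Z_S\|_2\leq2^{B/2}\tau^i$.

Let $E_S$ be the event that at least $B/2-k$ blocks outside $S$ are bad. Then
$E\subset E_S$, and $E_S$ is independent of $Z_S$. By a union bound,
$\pr(E_S)\leq2^B2^{-6(B/2-k)}=2^{6k-2B}$. Therefore
\[
  \|H_i\mathbf 1_E\|_2\leq\sum_S\|Z_S\|_2\,\pr(E_S)^{1/2}\leq2^{3k-B/2}\tau^i .
\]
Since $B=20ks$ and $2^s+\|m\|+\tau\leq2^{s+1}$,
\[
  \|\Gamma\mathbf 1_E\|_2\leq2^{3k-10ks}\sum_{j=0}^k2^{s(2j+1)}2^j
  \leq2^{3k-10ks}\,2^{3ks}\,4^k\leq4^{-k}.
\]
As $m$ is acceptable, $|T(\hat x)-T(m)|\leq2\Gamma$. Adding the two contributions
gives $\|T(\hat x)-T(m)\|_2\leq M4^{-k-1}+2\cdot4^{-k}\leq3M4^{-k}$. \qed

\section{Proofs of Sections~\ref{sec:general} and~\ref{sec:tuning}}

\subsection{Proof of Proposition~\ref{prop:mvue}}\label{app:mvue}

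Write $\hat f=\hat f^{\mathrm{MVUE}}$, $y=m/x_0-1$ and $c=\sup_j|\gamma_j|$. We
restrict to $p\leq(1-\beta)/2$, so that $\beta/(1-p)$ is bounded away from one. We
have $\E[\hat f|R]=\sum_j\gamma_jy^j\ind{R\geq j}(1-p)^{-j}$. The variance of
$\ind{R\geq j}(1-p)^{-j}$ is $(1-p)^{-j}-1\leq jp(1-p)^{-j}$. Since $|y|\leq\beta$,
Minkowski's inequality gives $\var[\E[\hat f|R]]=\OO(p)$.

Each $U_{r,j}$ is a U-statistic whose kernel has second moment $\beta^{2j}$ and first
projection $y^{j-1}(X_1-m)/x_0$. The variance formulas of
\citet[Section 5]{hoeffding} give, for $i,j\geq1$,
\[
  r\var[U_{r,j}]\leq j\beta^{2j},\qquad
  \lim_{r\to\infty}r\cov(U_{r,i},U_{r,j})=ij\,y^{i+j-2}\sigma^2/x_0^2 .
\]
Consider
\[
  v(r,p):=r\var[\hat f|R=r]
  =\sum_{i,j=1}^r\frac{\gamma_i\gamma_j}{(1-p)^{i+j}}\,r\cov(U_{r,i},U_{r,j}).
\]
Its terms are bounded by $c^2\sqrt{ij}\,\{\beta/(1-p)\}^{i+j}$. So $v$ is bounded, and
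by dominated convergence, as $(r,p)\to(\infty,0)$,
\[
  v(r,p)\to\Big(\sum_{j\geq1}j\gamma_jy^{j-1}/x_0\Big)^2\sigma^2=f'(m)^2\sigma^2 .
\]
Now $\E[\var[\hat f|R]]=p\sum_{r\geq1}v(r,p)(1-p)^r/r$, and
$\sum_{r\geq1}(1-p)^r/r=\log(1/p)$. Any fixed number of terms contributes $\OO(p)$,
so the first claim follows.

Given $R=r$, the MVUE estimator is the average of the simple estimator, and also of
the cycling estimator, over all permutations of the inputs. Jensen's inequality gives
the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Cost}
We have $R>n$ exactly when $L\geq1$, and $n\leq R\leq2(L+1)^2n$ always. So all
moments of $R$ are finite. Since $q\leq1/4$,
$\E[R]/n-1\leq2\sum_{l\geq1}(l+1)^2q^l\leq16q$.

\subsubsection{Proof that $\est\in\Ltwo$}
For $l\geq1$, we have $k_l\leq2k_{l-1}$ and $g_l\leq2g_{l-1}$, so
$n_{l-1}\geq k_lg_lb$. Thus Lemma~\ref{lem:centre} applies to every statistic in
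\eqref{eq:est}, and each is in $\Ltwo$ by \eqref{eq:crude}.

Let $l_0$ be the first $l$ for which $(g_ls,g_lb)$ satisfies \eqref{eq:large}. It is
finite in part (2), and zero in part (3). For $l>l_0$, compare each of the two terms
of $\Delta_l$ with its value at $m$. Lemma~\ref{lem:centre}, \eqref{eq:cauchy} and
\eqref{eq:H} give
\begin{equation}\label{eq:delta}
  \|\Delta_l\|_2\leq3Mq^{l+1}+3Mq^l+\sum_{j=lk+1}^{(l+1)k}M\,128^{-j}\leq4Mq^l .
\end{equation}
As $L$ is independent of the inputs,
\begin{equation}\label{eq:weighted}
  \|\ind{L\geq l}q^{-l}\Delta_l\|_2=q^{-l/2}\|\Delta_l\|_2\leq4Mq^{l/2},
  \qquad l>l_0 .
\end{equation}
So the series $\sum_l\ind{L\geq l}q^{-l}\Delta_l$ converges absolutely in $\Ltwo$,
and
\[
  \E[\est]=\E[T_{n,k}(\hat x_0)]+\sum_{l\geq1}\E[\Delta_l].
\]

\subsubsection{Unbiasedness}
For $l\geq1$, the centre $\hat x_l$ is independent of the first sequence. Conditioning
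on it shows that $\mu_l:=\E[T_{N,k_l}(\hat x_l)]$ is the same for $N=n_{l-1}$ and
$N=n_l$. Hence $\E[\Delta_l]=\mu_l-\mu_{l-1}$ for $l\geq2$. The centre $\hat x_0$ does
depend on the first sequence, but it cancels exactly. Indeed $n_0=n$, so
\[
  T_{n,k}(\hat x_0)+\Delta_1=T_{n,k_1}(\hat x_1),
\]
which has mean $\mu_1$. It follows that $\E[\est]=\lim_l\mu_l$. Since
$\E[T_{N,k_l}(m)]=f(m)$, Lemma~\ref{lem:centre} gives $|\mu_l-f(m)|\leq3Mq^{l+1}$ for
$l>l_0$. So the limit is $f(m)$.

\subsubsection{Variance}
Assume \eqref{eq:large}, so that $l_0=0$. Write $\est-f(m)=W+Z$, where
\[
  W=T_{n,k}(m)-f(m),\qquad
  Z=T_{n,k}(\hat x_0)-T_{n,k}(m)+\sum_{l\geq1}\ind{L\geq l}q^{-l}\Delta_l .
\]
By the orthogonality used for \eqref{eq:H}, $\E[W^2]=V_{n,k}$, and
\begin{equation}\label{eq:zeta}
  \zeta_j\Big/\binom nj=\E\left[\langle A_j(m),H_{n,j}(m)\rangle^2\right]
  \leq M^2128^{-2j},\qquad 1\leq j\leq k .
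\end{equation}
In particular $\|W\|_2\leq M/127$. By Lemma~\ref{lem:centre}, \eqref{eq:weighted} and
$\sqrt q\leq1/2$,
\[
  \|Z\|_2\leq3Mq+8M\sqrt q\leq9.5M\sqrt q .
\]
In the cross term the weights average to one, because $L$ is independent of the
inputs. So \eqref{eq:delta} yields
\[
  |\E[WZ]|\leq\|W\|_2\Big(3Mq+\sum_{l\geq1}4Mq^l\Big)\leq M^2q .
\]
Thus $|\var[\est]-V_{n,k}|\leq\|Z\|_2^2+2|\E[WZ]|\leq100M^2q$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\subsubsection{Proof of \eqref{eq:lower}}
Let $\pi_r=\pr(R=r)$. When $\pi_r>0$, let $h_r(X_1,\ldots,X_r)$ be the average of
$\E[T|R=r,X_1,\ldots,X_r]$ over permutations of the inputs. Its Hoeffding
decomposition under $P$ is
\[
  h_r=\E[h_r]+\sum_{j=1}^r\ \sum_{i_1<\cdots<i_j}h_{r,j}(X_{i_1},\ldots,X_{i_j}).
\]
Here $h_{r,j}$ lies in the space $\mathcal K_j$ of symmetric, square integrable
functions of $j$ inputs that are centred in each argument. By Jensen's inequality and
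orthogonality,
\begin{equation}\label{eq:hoeffding}
  \var[T]\geq\sum_r\pi_r\var[h_r]
  =\sum_{j\geq1}\sum_{r\geq j}\pi_r\binom rj\|h_{r,j}\|_2^2 .
\end{equation}

Fix a bounded centred $\psi$. Let $\E_\varepsilon$ refer to the input distribution
$P_\varepsilon=(1+\varepsilon\psi)P$, and let
$F_r(\varepsilon)=\E_\varepsilon[h_r]$, a polynomial in $\varepsilon$. For small
$\varepsilon$, unbiasedness reads
\begin{equation}\label{eq:unbiased}
  \sum_r\pi_rF_r(\varepsilon)=f(m+\varepsilon v),\qquad v=\E[\psi(X_1)(X_1-m)].
\end{equation}
The function $\psi_\varepsilon=\psi/(1+\varepsilon\psi)$ is centred under
$P_\varepsilon$, and bounded by a constant $C$ for small $\varepsilon$. Since
$P_{\varepsilon+\eta}=(1+\eta\psi_\varepsilon)P_\varepsilon$,
\[
  \frac{F_r^{(j)}(\varepsilon)}{j!}=\E_\varepsilon\Big[h_r
  \sum_{i_1<\cdots<i_j\leq r}\psi_\varepsilon(X_{i_1})\cdots\psi_\varepsilon(X_{i_j})\Big].
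\]
The products in the sum are orthogonal under $P_\varepsilon$. By the Cauchy--Schwarz
inequality,
\[
  \sum_{r>N}\pi_r\frac{|F_r^{(j)}(\varepsilon)|}{j!}
  \leq C^j\,\E_\varepsilon[T^2]^{1/2}\,\E\left[\binom Rj\ind{R>N}\right]^{1/2}.
\]
This tends to zero as $N\to\infty$, uniformly for small $\varepsilon$. We may
therefore differentiate \eqref{eq:unbiased} term by term, $j$ times, at zero. Put
$a_j(x_1,\ldots,x_j)=\langle A_j(m),(x_1-m)\otimes\cdots\otimes(x_j-m)\rangle$ and
$\psi^{\otimes j}(x_1,\ldots,x_j)=\prod_i\psi(x_i)$. We obtain
\[
  \sum_{r\geq j}\pi_r\binom rj\E[h_{r,j}\psi^{\otimes j}]
  =\langle A_j(m),v^{\otimes j}\rangle=\E[a_j\psi^{\otimes j}].
\]
The series $\sum_r\pi_r\binom rjh_{r,j}$ converges absolutely in $\mathcal K_j$, by
\eqref{eq:hoeffding} and the Cauchy--Schwarz inequality. By polarisation, the
functions $\psi^{\otimes j}$ span a dense subspace of $\mathcal K_j$. So the series
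equals $a_j$, and
\[
  \zeta_j=\|a_j\|_2^2\leq\E\binom Rj\ \sum_{r\geq j}\pi_r\binom rj\|h_{r,j}\|_2^2 .
\]
Substituting into \eqref{eq:hoeffding} proves \eqref{eq:lower}.

\subsubsection{The truncation variable of Theorem~\ref{thm:main}}
Let $1\leq j\leq k$, so that $j\leq n/2$. On $\{L=l\}$, with $l\geq1$,
\[
  \binom Rj\Big/\binom nj\leq(2R/n)^j\leq\{4(l+1)^2\}^j\leq(6\cdot3^l)^j .
\]
Let $y_j=\E\binom Rj/\binom nj$. As $3^jq\leq3/4$, we get
$y_j-1\leq6^j\sum_{l\geq1}(3^jq)^l\leq4\cdot18^jq$. By \eqref{eq:zeta} and the
inequality $1-1/y\leq y-1$,
\[
  V_{n,k}-\sum_{j=1}^k\frac{\zeta_j}{\E\binom Rj}
  \leq4M^2q\sum_{j\geq1}\left(\frac{18}{128^2}\right)^j\leq M^2q .
\]

\subsubsection{Regularity of $\est$}
The estimator has the required form, with $\xi=L$. For small $\varepsilon$, the
distribution $P_\varepsilon$ has mean within $\rho/2$ of $m$, and variance at most
$2\sigma^2$. So \eqref{eq:cauchy} holds for all these distributions with constants
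$(M,\rho/2)$, and the index $l_0$ of Appendix~\ref{app:main} is bounded. The bounds
\eqref{eq:crude} and \eqref{eq:weighted} are then uniform in $\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:sequential}}\label{app:sequential}

We introduce two Lagrange multipliers, $\Lambda(\theta)$ for unbiasedness and
$\omega(\theta)$ for the budget. They are chosen so that stopping at time $n$ is
exactly optimal in the resulting Bayes problem. Constants in $\OO(\cdot)$ depend only
on $F$ and $\varphi$.

\subsubsection{The multiplier $\Lambda$}
Write $Y_i=\ind{X_i=u_1}$, $w(\theta)=\theta(1-\theta)$ and
$\varphi(\theta)\propto\theta^{a-1}(1-\theta)^{a'-1}$. Then
$\zeta_j=w^j(F^{(j)}/j!)^2$. Define
\[
  \lambda_j=\frac{(-1)^j}{j!\,\varphi}\left(\varphi w^j\frac{F^{(j)}}{j!}\right)^{(j)},
  \qquad\Lambda=\sum_{j=1}^k\frac{\lambda_j}{\binom nj},\qquad G=F+\Lambda .
\]
The function $F$ extends holomorphically to a complex neighbourhood of $[0,1]$. So
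does each $\lambda_j$, because its numerator vanishes at $0$ and $1$ to at least the
same order as $\varphi$. Two applications of Cauchy's estimates give
$|\lambda_j|\leq C_1^j$ on a fixed contour surrounding $[0,1]$. Hence $\lambda_j$ and
its first three derivatives are bounded by $C_2^j$ on $[0,1]$.

The ratio of consecutive terms of $C_2^j/\binom nj$ is $C_2(j+1)/(n-j)$. For $c$ small
enough, this is at most $1/2$ whenever $j<k\leq cn$. Thus $\Lambda$ and its first
three derivatives are $\OO(1/n)$. For large $n$, it follows that $G$ and its first
three derivatives are $\OO(1)$, and that $|G'|$ is bounded away from zero.

Now draw $\theta$ from $\varphi$, independently of $\xi$, and let $\E$ denote the joint
expectation. Consider the bounded martingale $\bar G_r=\E[G(\theta)|\F_r]$. Note that
$\bar G_r$ is a function of $Y_1,\ldots,Y_r$.

\subsubsection{Bayes risk at time $n$}
Let $h(\theta)=\E_\theta[\bar G_n]-F(\theta)$. Let $e_j$ be the $j$-th elementary
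symmetric polynomial in $Y_1-\theta,\ldots,Y_n-\theta$. Under $\pr_\theta$, the $e_j$
are orthogonal, with $\E_\theta[e_j^2]=\binom njw^j$. The likelihood ratio of
$\theta+\eta$ against $\theta$ is $\sum_j(\eta/w)^je_j$, so
$\E_\theta[\bar G_ne_j]=w^j(F+h)^{(j)}/j!$. Bessel's inequality gives
\[
  \var_\theta[\bar G_n]\geq\sum_{j=1}^k\frac{w^j\{(F+h)^{(j)}\}^2}{j!^2\binom nj}
  \geq V_{n,k}+2\sum_{j=1}^k\frac{w^jF^{(j)}h^{(j)}}{j!^2\binom nj}.
\]
Multiply by $\varphi$, and integrate the $j$-th term by parts $j$ times. The factor
$w^j$ removes the boundary terms, so
$\int\var_\theta[\bar G_n]\varphi\geq\int(V_{n,k}+2\Lambda h)\varphi$. Therefore
\[
  \E[G^2]-\E[\bar G_n^2]=\E[(\bar G_n-G)^2]
  =\int\left\{\var_\theta[\bar G_n]+(h-\Lambda)^2\right\}\varphi
  \geq\int(V_{n,k}+\Lambda^2)\varphi .
\]
On the other hand, $T$ is unbiased and $\bar G_R=\E[G|\F_R]$. Hence
\[
  \int(\var_\theta[T]+\Lambda^2)\varphi=\E[(T-G)^2]\geq\E[G^2]-\E[\bar G_R^2].
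\]
Let $d_r=\E[(\bar G_{r+1}-\bar G_r)^2|\F_r]$. The last two displays and the
orthogonality of martingale increments give
\begin{equation}\label{eq:regret}
  \int(\var_\theta[T]-V_{n,k})\varphi\geq\E[\bar G_n^2]-\E[\bar G_R^2]
  =\E\sum_{r\geq0}d_r\left(\ind{r<n}-\ind{r<R}\right).
\end{equation}

\subsubsection{The multiplier $\omega$}
Set
\[
  t_*=n+a+a',\qquad K=w\,(G'')^2,\qquad
  \omega=\frac{w}{t_*^2}\left\{(G')^2-\frac K{t_*}\right\}.
\]
For large $n$, $0\leq\omega\leq C/n^2$. We claim that, for large $n$ and every
outcome,
\begin{equation}\label{eq:threshold}
  d_r\geq\E[\omega(\theta)|\F_r]\quad\text{if }r<n,\qquad
  d_r\leq\E[\omega(\theta)|\F_r]\quad\text{if }r\geq n .
\end{equation}

Given $\F_r$, the law of $\theta$ is $\mathrm{Beta}(\alpha,\alpha')$, where
$\alpha+\alpha'=t:=r+a+a'$. Its mean is $\mu=\alpha/t$. Let $\E^+$ and $\var^+$ refer
to $\mathrm{Beta}(\alpha+1,\alpha'+1)$. For any bounded function $\chi$,
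\[
  \E[w\chi|\F_r]=\mu(1-\mu)\frac t{t+1}\E^+[\chi].
\]
Integration by parts gives $t\cov(G,\theta|\F_r)=\E[wG'|\F_r]$. Since $Y_{r+1}$ is
binary,
\[
  \bar G_{r+1}-\bar G_r=\frac{\cov(G,\theta|\F_r)}{\mu(1-\mu)}(Y_{r+1}-\mu).
\]
It follows that $d_r=\mu(1-\mu)\E^+[G']^2/(t+1)^2$. Consequently,
$d_r-\E[\omega|\F_r]$ equals $\mu(1-\mu)/\{(t+1)t_*\}^2$ times
\begin{equation}\label{eq:sign}
  \left\{t_*^2-t(t+1)\right\}\E^+[G']^2
  -t(t+1)\left\{\var^+[G']-\E^+[K]/t_*\right\}.
\end{equation}

Under $\E^+$, let $\mu^+$ be the mean of $\theta$. The variance of $\theta$ is
$w(\mu^+)/(t+3)$, and its fourth central moment is $\OO(t^{-2})$, uniformly in
$\alpha$. Taylor expansions around $\mu^+$ give
\[
  \var^+[G']=K(\mu^+)/t+\OO(t^{-3/2}),\qquad\E^+[K]=K(\mu^+)+\OO(t^{-1/2}).
\]
Put $Q=(t_*+t)(|t_*-t|+1)$. The second term of \eqref{eq:sign} is then
\[
  \OO\left(t|t_*-t|/t_*+\sqrt t\right)=\OO\left(Q/\sqrt{t_*}\right).
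\]
For the first term, if $r<n$, then $t\leq t_*-1$ and
$t_*^2-t(t+1)\geq(t_*-t)t_*\geq Q/4$. If $r\geq n$, then $t\geq t_*$ and
$t(t+1)-t_*^2=(t-t_*)(t+t_*)+t\geq Q/2$. Moreover $\E^+[G']^2$ is bounded away from
zero, because $G'$ has constant sign and is bounded away from zero. So, for large $n$,
the first term determines the sign of \eqref{eq:sign}, for all $r$ and $\alpha$. This
proves \eqref{eq:threshold}.

\subsubsection{End of the proof}
The factor $\ind{r<n}-\ind{r<R}$ is $\F_r$-measurable. It is non-negative for $r<n$,
and non-positive for $r\geq n$. By \eqref{eq:threshold}, the right-hand side of
\eqref{eq:regret} is at least
\[
  \E\sum_{r\geq0}\omega(\theta)\left(\ind{r<n}-\ind{r<R}\right)
  =\int\omega\,(n-\E_\theta[R])\,\varphi\geq-\frac{C\varepsilon}{n^2}.
\]
This is the stated bound. \qed

\subsection{Proof of Corollary~\ref{cor:default}}\label{app:default}

The first claim is part (2) of Theorem~\ref{thm:main}. For a fixed input
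distribution, \eqref{eq:large} holds for all large $n$. Since
$4^{-k}\leq4e^{-n/(15h_n^2)}$, parts (1) and (3) give the two exponential estimates.

As $k/\log n\to\infty$, the remainder $4^{-k}$ decays faster than any power of $1/n$.
Finally, $\zeta_j\leq M^2(\sigma/\rho)^{2j}$. For $j<k$, the $(j+1)$-th term of the
sequence $(\sigma/\rho)^{2j}/\binom nj$ is at most $2k\sigma^2/(n\rho^2)$ times the
$j$-th, and this factor is at most $1/2$ under \eqref{eq:large}. Hence, for large $n$,
\[
  0\leq V_{n,k}-V_{n,J}\leq2M^2(\sigma/\rho)^{2J+2}\Big/\binom n{J+1}=\OO(n^{-J-1}),
\]
which proves \eqref{eq:orders}. \qed

\end{document}
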